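\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\eps}{\epsilon}

\title{Spatial Continuum Gaussian Channels with Finite Delay and Finitely Many Layers (Broadcast and Multiple Access)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the asymptotic cost of removing two idealizations from the Gaussian spatial continuum broadcast channel: unlimited delay and an unlimited number of superposition layers. The study uses the fluid model, in which the whole capacity region is available at every instant. It is restricted to static single-antenna channels and causal schedulers.

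In the reference scenario, users with equal requests arrive as a Poisson process. Their equivalent noise has a continuous density, bounded away from zero on a bounded interval. The mean delay is at most $D$ mean inter-arrival times, no user stays longer than $MD$ (with $1\le M\le\infty$ fixed), and at most $K$ users are superposed in a slot. We prove that, as $D,K\to\infty$, the minimal average power exceeds the continuum value by
\[
(1+o(1))\,\eta^2\left(\frac{\Gamma_\infty}{6K^2}+\frac{3\,\Gamma_M}{2\pi^2}\,\frac{\log^2D}{D^2}\right).
\]
Here $\eta$ is the spectral efficiency and $\Gamma_M$ is given by a variational problem involving a Weierstrass elliptic function. It has a closed form for a pure mean delay constraint and for a pure deadline. Under a mean delay constraint, the logarithm is absent when there are finitely many noise levels: the continuum breaks the square-root law of Berry and Gallager.

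The loss in uniform capacity follows. The results also hold in a scheduled uplink with transferable powers, and they are evaluated for a circular cell.
\end{abstract}

\section{Introduction}
In the spatial continuum broadcast channel (SCBC) and multiple access channel (SCMAC) of Gorce, Poor and Kelif \cite{gpk}, a base station (BS) serves users who appear at random times and places. The minimal power and the uniform capacity of these channels are computed in \cite{gpk} by refining a partition of the cell indefinitely. Users may wait arbitrarily long, and the limiting code has infinitely many layers.

These two idealizations are linked. Only users who are present can be superposed, so a BS that wants to imitate the continuum must keep a stock of waiting users at every noise level. Random arrivals disturb this stock at all spatial scales, and each correction costs power. We ask how much power is needed when both the delay and the number of layers are limited.

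In \cite{bg}, Berry and Gallager show that a single link with mean delay $D$ needs an excess power of order at least $D^{-2}$. In \cite{neely}, Neely extends this bound to a downlink and attains it up to a logarithmic factor in the delay. The number of queues is fixed in both works.
In \cite{ckm}, energy and delay are computed for an opportunistic superposition scheme. There the number of users tends to infinity first, which removes the fluctuations studied here.
For the SCBC, the scheme with $K$ subsets and worst receivers of \cite{gpk} has an excess power of order at least $1/K$ (see Section \ref{sec:ex}). In \cite{gmak}, the number of superposed users is traded against block-length and error probability. That latency comes from coding, whereas ours comes from queueing. To our knowledge, even the order of the power--delay tradeoff of the SCBC was unknown.

The closest mathematical precedent is dynamic spatial matching. For $m$ supply units on a line, Kanoria \cite{kan1} bounds the mean matching distance between the orders $(\log m)/m$ and $(\log^2m)/m$, and he settles the scaling in \cite{kan2}. Hierarchical control, and the idea that every length scale contributes to the cost, are taken from \cite{kan1}. Our term in $K$ rests on two classical tools of quantization, cube-root companding and subtractive dither \cite{gn}. Our feedback gains come from separating variables in a martingale control problem, as is done for other costs in \cite{bz}.

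Under the assumptions of Section \ref{sec:model}, the paper makes three contributions.
\begin{itemize}
\item The excess power of the SCBC is determined to first order, with its constant, under joint constraints on the mean delay, the maximal delay and the number of layers (Theorem \ref{th:main}). The costs of delay and of layers add up.
\item The delay term has order $\log^2D/D^2$, so the order $D^{-2}$ cannot be attained. No fixed discretization of the noise shows this effect under a mean delay constraint (Property \ref{pr:finite}).
\item The loss in uniform capacity is deduced, and the results are carried over to the SCMAC.
\end{itemize}

\section{Model and notations}\label{sec:model}
Users arrive as a Poisson process of rate $U_T$ per real channel use. Each one requests $\mathcal I_0$ bits and leaves when they have been delivered. The spectral efficiency is $\eta=\log2\cdot\mathcal I_0U_T>0$, and logarithms are natural.

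The position of a user matters only through its equivalent noise $\nu$, the noise variance divided by the channel gain. These values are i.i.d., constant in time and known to the BS upon arrival. We assume that their law is carried by a bounded interval $(\nu_-,\nu_+)$, $\nu_-\ge0$, on which its density $f_\nu$ is continuous and bounded away from zero. Its complementary distribution function is $G_\nu$.

The \emph{rank} of a user is $s=G_\nu(\nu)$. Time is measured in units of $1/U_T$ and information in units of $\mathcal I_0$. Requests then have size $1$, arrive at rate $1$, and have uniform ranks in $[0,1]$.

\begin{definition}[Rate allocation]
An allocation is a finite measure $\mu$ on $(0,1)$, giving the rate delivered to each set of ranks. Its deviation is $\xi(s)=\mu[0,s]-s$.
\end{definition}

Suppose that users with noises $\nu_1<\dots<\nu_k$ receive $R_1,\dots,R_k$ nats per channel use. The least power is $\Pi_k$, where $\Pi_0=0$ and $\Pi_i+\nu_i=e^{2R_i}(\Pi_{i-1}+\nu_i)$, and superposition coding attains it \cite{egk}. Unrolling the recursion gives
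\begin{equation}\label{eq:P}
\mathsf P(\mu)=\int_0^{\nu_+}\left(e^{2\eta\,\mu[0,G_\nu(\nu)]}-1\right)d\nu .
\end{equation}
For the Lebesgue measure, this is the minimal power found in \cite{gpk}:
\[
\tilde P=2\eta\int_{\nu_-}^{\nu_+}\nu f_\nu(\nu)\,e^{2\eta G_\nu(\nu)}\,d\nu .
\]

\begin{definition}[Policy with $K$ layers]
The system starts empty. At each time, using only past arrivals and independent randomness, the policy chooses a probability distribution on allocations having at most $K$ atoms, all located at users who are present. The delivered rates and the power are the means of $\mu$ and $\mathsf P(\mu)$ under this distribution.
\end{definition}
\begin{itemize}
\item Note 1: The distribution describes time sharing among slots that are short compared with the inter-arrival time. The value $K=\infty$ is allowed.
\item Note 2: Coding is in the asymptotic regime, as in \cite{gpk,bg,neely}. Finite block-length losses are not part of this fluid model.
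\end{itemize}

We write $\Eb_T$ for the average over $t\in[0,T]$, over the arrivals and over the slots. The \emph{backlog} $q_t$ is the measure on $[0,1]$ that gives the information not yet delivered. Following Little's law, the \emph{mean delay} is defined as $\limsup_T\Eb_T[\text{number of users present}]$.

\begin{definition}[Constrained minimal power]
Let $M\in[1,\infty]$. A policy with $K$ layers is $(D,M,K)$-admissible if its mean delay is at most $D$ and, almost surely, no user stays longer than $MD$. The minimal power $P(D,M,K)$ is the infimum of $\limsup_T\Eb_T\mathsf P(\mu)$ over these policies.
\end{definition}
Thus $M=\infty$ is a pure mean delay constraint and $M=1$ is a pure deadline. Set
\[
w(s)=\frac{e^{2\eta s}}{f_\nu(G_\nu^{-1}(s))},\qquad \Phi(x)=e^x-1-x .
\]
The weight $w$ is bounded, continuous and positive on $(0,1)$.

\begin{property}[Excess power]\label{pr:excess}
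For an admissible policy, as $T\to\infty$, we have $\E q_T[0,1]=o(T)$ and
\begin{equation}\label{eq:excess}
\Eb_T\mathsf P(\mu)-\tilde P=\Eb_T\left[\int_0^1w\,\Phi(2\eta\xi)\,ds+\nu_-e^{2\eta}\,\Phi(2\eta\xi(1))\right]+o(1).
\end{equation}
\end{property}
\begin{proof}
Let $x=\E q_T[0,1]\le T$. Since $\E q_t[0,1]\ge x-(T-t)$, we have $x^2/2\le\int_0^T\E q_t[0,1]\,dt=O(T)$. By \eqref{eq:P}, equation \eqref{eq:excess} is exact with $e^{2\eta\xi}-1$ in place of $\Phi(2\eta\xi)$. The difference tends to zero because $\Eb_T\xi(s)=-\E q_T[0,s]/T$.
\end{proof}

\section{Constrained Gaussian-SCBC: definitions and properties}
We first define the constants of the problem. A transmission technique is then built and matched by a converse, which gives the minimal power and the uniform capacity.

\begin{definition}[Delay constant]
For finite $M$, let $h_M$ be the positive solution of
\begin{equation}\label{eq:ode}
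h''=6h^2
\end{equation}
on $(0,M)$ that tends to infinity at both ends. Let $h_\infty(x)=x^{-2}$, which also solves \eqref{eq:ode}. A \emph{profile} is a function $b:[0,1]\to(0,M)$ with $\int b\le1$ that is constant on each of finitely many equal intervals. Define
\[
\Gamma_M=\inf_{\text{profiles }b}\int_0^1w(s)\,h_M(b(s))\,ds,\qquad
\mathcal E_M(D,K)=\eta^2\left(\frac{\Gamma_\infty}{6K^2}+\frac{3\,\Gamma_M}{2\pi^2}\,\frac{\log^2D}{D^2}\right).
\]
\end{definition}

\begin{property}\label{pr:h}
Let $\varpi=\int_1^\infty(x^3-1)^{-1/2}dx=2.4286\ldots$ The function $h_M$ is well defined and convex, and $h_{\rho M}(\rho x)=\rho^{-2}h_M(x)$ for $\rho>0$. Moreover $\limsup_{M\to\infty}\Gamma_M\le\Gamma_\infty$, and
\begin{equation}\label{eq:Gamma}
\Gamma_\infty=\left(\int_{\nu_-}^{\nu_+}f_\nu^{2/3}e^{2\eta G_\nu/3}\,d\nu\right)^3,\qquad
\Gamma_M=\frac{\varpi^2}{M^2}\int_{\nu_-}^{\nu_+}e^{2\eta G_\nu}\,d\nu\quad(1\le M\le2).
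\end{equation}
\end{property}
\begin{proof}
A solution with minimum $h_0>0$ satisfies $h'^2=4(h^3-h_0^3)$, so it is a Weierstrass function. It blows up at distance $\varpi/(2\sqrt{h_0})$ on each side of its minimum. This determines $h_M$, gives the scaling rule, and shows that $\min h_M=h_M(M/2)=\varpi^2/M^2$. For $M\le2$ the profile $b=M/2$ is allowed, and it is optimal.

For $x\le M/2$ we have $2x=\int_{h_M(x)}^\infty(h^3-h_0^3)^{-1/2}dh$. Hence $h_M(x)\to x^{-2}$ as $M\to\infty$, which gives the $\limsup$. Finally, H\"older's inequality gives $\int w/b^2\ge(\int w^{1/3})^3$. This bound is approached by taking $b$ proportional to step functions that approximate $w^{1/3}$ from above.
\end{proof}

From now on $L=\log D$. The letters $c,C$ denote positive constants that do not depend on $D$ or $K$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(D^{-k})$ for every $k$.

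\subsection{Multiscale transmission technique}\label{sec:tech}
The following picture motivates the construction and is not used in the proofs. Along a sequence of finer and finer partitions, the backlog density at a random rank, divided by $D$, is a martingale. It has about $L$ steps and must stay in $[0,M]$. Holding the variance of one step at $\sigma^2$ costs a power proportional to $1/(D\sigma)^2$. With $\tau$ steps left, the least total cost then solves $\partial_\tau W=(2\partial_x^2W)^{1/2}$, and $W=3\tau^2h_M(x)$ is a solution.

Fix a finite $M$, a profile $b$ on $J$ equal intervals, an integer $B\ge2$ and $\eps\in(0,1)$. Constants may depend on these choices, and $D$ is large.

\paragraph{Cells.}
The $J$ intervals are the cells of level $0$, or roots. Each cell is split into $B$ equal children, so cells of level $\ell$ have length $p_\ell=B^{-\ell}/J$. The leaves are at the last level $H$ for which $n:=Dp_H\ge L^{9/5}$. Thus $n\asymp L^{9/5}$ and $H\sim L/\log B$. Let $b_v$ be the value of $b$ on the cell $v$, and put
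\[
T_\ell=D^2p_\ell,\qquad\tau_\ell=(1+\eps)H-\ell,\qquad\theta=L^{-2/5}.
\]
The vectors $e_j(i)=\sqrt{2/B}\cos(\pi j(i-\frac12)/B)$, $1\le j<B$, form an orthonormal basis of the zero-sum vectors of $\mathbb R^B$. Let $A$ be the operator with $Ae_j=je_j$, and set
\begin{equation}\label{eq:aa}
a=\sum_{j<B}\frac1{2j},\qquad a'=\sum_{j<B}\frac{j}{8B^2\sin^2(\pi j/2B)}.
\qquad\text{Then}\quad\lim_{B\to\infty}\frac{aa'}{\log^2B}=\frac1{4\pi^2}.
\end{equation}

\paragraph{Gains.}
We regularize $h_M$ as follows. Keep it on the interval $[x_-,x_+]$ where $|h_M'|\le L^{1/10}h_M$. Continue it on each side by $h_M(x_\pm)\exp(L^{1/10}|x-x_\pm|)$, and take the minimum with $L^{11/10}$. Call the result $\tilde h$. Since $h_M'^2\le4h_M^3$, we have $L^{1/5}\le4h_M(x_\pm)$. Therefore:
\begin{itemize}
\item $\tilde h''\le6\tilde h^2$ on $\mathbb R$ in the sense of distributions, and $\log\tilde h$ is $L^{1/10}$-Lipschitz;
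\item $\tilde h(b_v)=h_M(b_v)$, and $\tilde h=L^{11/10}$ outside $[-\eps/3,M+\eps/3]$.
\end{itemize}

\begin{definition}[Virtual network]
On the time interval $[0,D^4]$, each cell $v$ of level $\ell$ has a real density $m_v(t)$ and a real rate $r_v(t)$. If $N_v(t)$ counts the arrivals in $v$, they satisfy
\begin{equation}\label{eq:bal}
Dp_\ell\,(m_v(t)-b_v)=N_v(t)-\int_0^tr_v .
\end{equation}
For a root, $r_v=p_0+L^{19/10}(m_v-b_v)/D$. A cell of level $\ell<H$ uses the gains
\[
k_v(t)=3a\tau_\ell\,\tilde h(m_v(t)),\qquad k_*=3a\tau_0L^{11/10},
\]
and carries two zero-sum vectors $z_v',z_v''$, initially zero. Between arrivals,
\[
\dot z_v'=-k_vAz_v'/T_\ell,\qquad\dot z_v''=-k_*Az_v''/T_\ell .
\]
At an arrival in child $i$, the vector $(B\mathbf 1_{\{i\}}-\mathbf 1)/(Dp_\ell)$ is added to $z_v'$ if $|z_v'|\le\theta$ just before, and to $z_v''$ otherwise. With $z_v=z_v'+z_v''$ and $\omega_v=A(k_vz_v'+k_*z_v'')$, child $i$ is given the density $m_v+z_v(i)$ and the rate $(r_v+\omega_v(i)/D)/B$.
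\end{definition}
Direct substitution shows that \eqref{eq:bal} passes from a cell to its children. The gains satisfy $cL\le k_v\le k_*\asymp L^{21/10}$.

Let $\mathcal F_\ell$ be generated by all the arrival times in $[0,D^4]$ together with their cells of level $\ell$. For $v$ of level $\ell$, the paths $m_v,r_v,k_v$ are $\mathcal F_\ell$-measurable. Given $\mathcal F_\ell$, the vectors $B\mathbf 1_{\{i\}}-\mathbf 1$ of the arrivals in $v$ are i.i.d., bounded and centered, with covariance $B$ times the identity in the basis $(e_j)$. The choice between $z_v'$ and $z_v''$ depends only on earlier vectors.

Hence, given $\mathcal F_\ell$, the coordinates of $z_v',z_v'',z_v,\omega_v$ in this basis are martingale transforms of these vectors. They are centered, and different coordinates are uncorrelated. For the $j$th coordinate of $z_v(t)$ or $z_v'(t)$, the squared coefficients are bounded by the terms of
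\[
S_{v,j}(t)=\frac1{(Dp_\ell)^2}\sum_{t'\le t}\exp\left(-\frac{2j}{T_\ell}\int_{t'}^tk_v\right),
\]
where $t'$ runs over the arrival times in $v$.

\begin{property}[Regularity]\label{pr:reg}
W.o.p., the following hold at all times of $[0,D^4]$.
\begin{itemize}
\item[(i)] $|r_v-p_\ell|\le CL^{17/10}/D$ for all cells, and $|z_v|\le3\theta$ for all non-leaf cells.
\item[(ii)] $S_{v,j}\le(1+o(1))/(2jk_v)$ for all non-leaf cells and all $j<B$.
\item[(iii)] $-\eps\le m_v\le M+\eps$ for all leaves.
\end{itemize}
\end{property}
\begin{proof}
Let $\mathcal A_\ell\in\mathcal F_\ell$ be the following event: in every cell of level $\ell$ and every time interval, the number of arrivals differs from its mean $x$ by at most $C(L^{3/5}\sqrt x+L^{6/5})$. By Bernstein's inequality and a union bound over integer endpoints, all the $\mathcal A_\ell$ hold w.o.p. Cut the past into intervals with mean count $L^{7/5}=o(n^2/k_*)$. On $\mathcal A_\ell$, summing a geometric series gives, uniformly for constants $0<k\le k_*$,
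\begin{equation}\label{eq:const}
\frac1{(Dp_\ell)^2}\sum_{t'\le t}e^{-2jk(t-t')/T_\ell}\le\frac{1+o(1)}{2jk}.
\end{equation}

(i) On $\mathcal A_\ell$, Azuma's inequality and \eqref{eq:const} give, just before or after any arrival,
\begin{equation}\label{eq:azuma}
\Pr(|z_v''|>\theta\mid\mathcal F_\ell)\le Ce^{-cL^{13/10}},\qquad
\Pr(|z_v'|>\theta\mid\mathcal F_\ell)\le Ce^{-cL^{1/5}}.
\end{equation}
Both norms decrease between arrivals, and $|z_v'|\le\theta+B/n$ always. So w.o.p.\ $|z_v|\le3\theta$ and $|\omega_v|\le Ck_*\theta\le CL^{17/10}$ throughout.

For a root, $m_v-b_v$ is a compensated Poisson integral with jumps $O(1/D)$ and variance at most $L^{-19/10}$. By Bernstein's inequality at integer times, and $\mathcal A_0$ in between, $|m_v-b_v|\le\theta$ throughout w.o.p. The rate bound follows by induction on $\ell$, since the error of the parent is divided by $B$.

(ii) Work on the events just obtained. We claim that, for $v$ of any level $\ell\le H$,
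\begin{equation}\label{eq:osc}
|m_v(t)-m_v(t')|\le C\theta\log L\qquad\text{when }|t-t'|\le T_\ell .
\end{equation}
Let $d=\lceil4\log L/\log B\rceil$. If $\ell\le d$, then $|m_v-b_v|\le(3d+1)\theta$. Otherwise $m_v$ is within $3d\theta$ of the density of its ancestor $d$ levels up. By \eqref{eq:bal} and (i), that density moves by $O(L^{3/5}B^{-d/2}+L^{17/10}B^{-d})=O(1/L)$ during a time $T_\ell$. This proves \eqref{eq:osc}.

Since $\log\tilde h$ is $L^{1/10}$-Lipschitz, $k_v=(1+o(1))k_v(t)$ on $[t-T_\ell,t]$, and \eqref{eq:const} applies to the arrivals in this window. Since $k_v\ge cL$, older arrivals contribute $O(e^{-cL})=o(1/k_*)$.

(iii) Fix an integer time and a chain of cells $v_0\supset\dots\supset v_H$. Keep the increment $m_{v_{\ell+1}}-m_{v_\ell}$ if (ii) holds at level $\ell$ and $k_{v_\ell}=3a\tau_\ell L^{11/10}$, and replace it by zero otherwise. This choice is $\mathcal F_\ell$-measurable. Given $\mathcal F_\ell$, a kept increment is centered and sub-Gaussian with variance proxy $O(L^{-21/10})$, because $\tau_\ell\ge\eps H$. Every sum over consecutive levels thus has proxy $O(L^{-11/10})$, and w.o.p.\ all these sums are at most $\eps/4$ in absolute value.

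Consider the last level whose density lies in $[-\eps/3,M+\eps/3]$. If it is not $H$, it is followed by one increment of size at most $3\theta$, and then by kept increments only. A union bound over leaves and integer times, together with \eqref{eq:osc}, gives (iii).
\end{proof}

All virtual variables are bounded by a polynomial in $D$ and in the number of arrivals. The exceptional events above are therefore negligible in their moments.

\begin{property}[Virtual deviation]\label{pr:cost}
Spread the rate of each leaf uniformly over it, and let $\xi^0$ be the resulting deviation. Uniformly in time, $\E\xi^0(1)^2=o(L^2/D^2)$, and for each root $v$,
\[
\frac1{p_0}\int_v\E\xi^0(s)^2\,ds\le(1+\eps+o(1))\,\frac{3aa'}{\log^2B}\,h_M(b_v)\,\frac{L^2}{D^2}.
\]
\end{property}
\begin{proof}
Write $\xi^0=\xi_{\rm root}+\sum_{\ell<H}\xi_\ell$, where $\xi_\ell$ is the change caused by splitting level $\ell$. The first term is $\mathcal F_0$-measurable with second moment $O(L^{19/10}/D^2)$, and it is the only nonzero term at $s=1$. The term $\xi_\ell$ is $\mathcal F_{\ell+1}$-measurable and centered given $\mathcal F_\ell$. So the terms are orthogonal at each $s$.

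Let $u$ be a cell of level $\ell$. On $u$, the function $\xi_\ell$ vanishes at both ends and interpolates linearly the partial sums of $\omega_u/(BD)$. By (ii), \eqref{eq:const} and the second bound in \eqref{eq:azuma}, w.o.p.
\[
\E[\langle\omega_u,e_j\rangle^2\mid\mathcal F_\ell]\le Bj^2\left(k_u^2S_{u,j}+Ck_*e^{-cL^{1/5}}\right)\le(1+o(1))\frac{Bjk_u}2 .
\]
The $i$th partial sum of $e_j$ is $\sqrt{2/B}\,\sin(\pi ji/B)/(2\sin(\pi j/2B))$. Its square has mean $1/(4B\sin^2(\pi j/2B))$ over $i$, and linear interpolation does not increase this mean. Hence
\begin{equation}\label{eq:level}
\frac1{p_\ell}\int_u\E\xi_\ell^2\le(1+o(1))\,\frac{a'\,\E k_u}{D^2}.
\end{equation}

It remains to bound the gains. If $|z_u|\le3\theta$, Taylor's formula and $\sum_iz_u(i)=0$ give
\[
\frac1B\sum_i\tilde h(m_u+z_u(i))\le\tilde h(m_u)+(3+o(1))\,\tilde h(m_u)^2\,\frac{|z_u|^2}B .
\]
By (ii), w.o.p.\ $\E[|z_u|^2/B\mid\mathcal F_\ell]\le(1+o(1))a/k_u$. Let $\bar h_\ell$ be the mean of $\E\tilde h(m_u)$ over the cells of level $\ell$ in $v$. We obtain $\bar h_{\ell+1}\le(1+(1+o(1))/\tau_\ell)\bar h_\ell$.

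Now $1+1/\tau_\ell\le\tau_\ell/\tau_{\ell+1}$ and $\sum_\ell1/\tau_\ell=O(1)$, so $\tau_\ell\bar h_\ell\le(1+o(1))\tau_0h_M(b_v)$. At every level, the mean of $\E k_u$ is thus at most $(1+o(1))3a\tau_0h_M(b_v)$. Summing \eqref{eq:level} over the $H$ levels ends the proof.
\end{proof}

\subsection{Asymptotic achievability and converse}
In this subsection and the next, $M\in[1,\infty]$ is fixed, while $D$ and $K$ tend to infinity at arbitrary relative speeds. The value $K=\infty$ is allowed.

\begin{theorem}[Achievability]\label{th:ach}
$P(D,M,K)\le\tilde P+(1+o(1))\,\mathcal E_M(D,K)$.
\end{theorem}
\begin{proof}
By Property \ref{pr:h}, it is enough to treat finite $M$.

\emph{Step 1: a policy without a limit on layers.} Divide time into epochs of length $D^4$. The users who arrive in an epoch are handled by a fresh virtual network. A leaf $v$ is idle until $\int_0^tr_v$ reaches $n(b_v+2\eps)$, and is served at rate $r_v$ afterwards. By \eqref{eq:bal}, its backlog is at most $n(m_v+2\eps)$, with equality once service has begun. Within a leaf, users are grouped in order of arrival into batches of $n'=\lceil L^{17/10}\rceil$. The users of the oldest batch share the rate equally.

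This mode stops at the end of the epoch. It stops earlier if (i) or (iii) of Property \ref{pr:reg} fails, or if a user reaches age $(M+4\eps)D$. From then on, each remaining user of the epoch, present or yet to come, is served at rate $1/(\eps D)$. No delay can therefore exceed $(M+5\eps)D$.

Before the stop, the policy is feasible. Indeed $r_v=(1+o(1))p_H>0$, and an active leaf has backlog at least $\eps n\ge n'$, so its oldest batch is complete. A leaf holds at most $(M+3\eps)n+n'$ users, and they are its latest arrivals. On $\mathcal A_H$ their ages are below $(M+4\eps)D$. So w.o.p.\ there is no early stop.

Call a time \emph{regular} if it comes at least $(M+3\eps)D$ after the start of the epoch and before the stop. All leaves are then active, and the users of the previous epoch have left. Other times have $\Eb_T$-probability $O(D^{-3})$ for large $T$. At those times, we deliver the prescribed rates by serving one user per slot at the prescribed sum-rate.

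The sum-rate never exceeds $2+N/(\eps D)$, where $N$ counts the arrivals in the last $(M+5\eps)D$ time units. Each of its exponential moments is bounded in $D$. The starts of epochs and, by Cauchy--Schwarz, the early stops thus contribute $O(D^{-3})$ to \eqref{eq:excess}. They are negligible for the mean delay as well. Since $\E m_v=b_v$ and $n'=o(n)$, the mean delay is at most $(1+2\eps+o(1))D$.

Regularity of a time and the composition of the batches are $\mathcal F_H$-measurable. Given $\mathcal F_H$, the ranks are independent and uniform in their leaves. At a regular time, $\xi(s)-\xi^0(s)$ is therefore conditionally centered, with variance
\[
O(p_H^2/n')=O(L^{19/10}/D^2).
\]
So the bounds of Property \ref{pr:cost} hold for $\xi$ restricted to regular times. At these times $\sup|\xi|=o(1)$, because every leaf has rate $(1+o(1))p_H$.

\emph{Step 2: reduction to $K$ layers.} Fix a positive step function $\kappa$ on $[0,1]$ with $\int\kappa<1$, and let $U$ be uniform on $[0,1]$. We build a random nondecreasing map $Q$ of $[0,1]$ into itself with $\E Q(x)=x$.

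On a step $[x_0,x_1]$ of $\kappa$, put $d=1/(K\kappa)$. Round a point $x'$ to the nearest point of $d(\mathbb Z+U)$, and clip the result to $[x_0,x_1]$. The rounding error is uniform on $[-d/2,d/2]$. Hence the mean of the result is an increasing bijection from $[x_0-d/2,x_1+d/2]$ onto $[x_0,x_1]$, equal to the identity on $[x_0+d/2,x_1-d/2]$. Define $Q(x)$ as the result for the point $x'$ whose mean is $x$.

The map $Q$ fixes the ends of the steps and takes at most $K\int\kappa+O(1)\le K$ values. It satisfies $|Q(x)-x|\le d$, and $\operatorname{Var}Q(x)=d^2/12$ except within $d/2$ of the ends of the steps.

At a regular time, let $\mu$ be the allocation of Step 1 and let $R$ be its mass. Use the slot allocations
\[
\hat\mu[0,s]=R\,Q(\mu[0,s]/R).
\]
They have at most $K$ atoms, which are atoms of $\mu$. They have mass $R$ and mean $\mu$, so delays are unchanged. Their deviations are uniformly $o(1)$. The mean square deviation at $s$ increases by $O(K^{-2})$, and by $(1+o(1))/(12K^2\kappa(s)^2)$ if $s$ is not the end of a step. It does not increase at $s=1$.

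\emph{Step 3: conclusion.} The policy is $((1+5\eps)D,M,K)$-admissible. Since $\Phi(2\eta\xi)\sim2\eta^2\xi^2$ as $\xi\to0$, its excess power is at most
\[
(2\eta^2+o(1))\left[\frac1{12K^2}\int\frac w{\kappa^2}+(1+\eps)\frac{3aa'}{\log^2B}\,\frac{L^2}{D^2}\sum_{\text{roots }v}p_0\,h_M(b_v)\sup_vw\right].
\]
Choose $\kappa$ and $b$ nearly optimal for $\Gamma_\infty$ and $\Gamma_M$, and replace $J$ by a large multiple of itself. Then take $B$ large, using \eqref{eq:aa}, and $\eps$ small.
\end{proof}

The converse is a drift argument. Its potential is a barrier function applied to the backlog, smoothed at every scale by the Poisson kernel. Equation \eqref{eq:ode} makes the gradient of this potential comparable with its second-order term, with the exact constant.

\begin{property}[Test function]\label{pr:test}
Fix $\eps\in(0,1/4)$ and $\delta>0$, and let $\rho=1+3\eps$. There is $\sigma_0>0$ for which the following holds. Consider an admissible policy and a horizon $T$ with $\E q_T[0,1]\le T/D^3$. For each interval $I=(s_0,s_1]$ of length at least $\delta$, there are a smooth function $\psi$ on the closure of $I$, depending on the current backlog, and a number $\beta\in[\eps,M+2\eps]$ such that
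\begin{gather}
\|\psi\|_\infty=O(D^{-\sigma_0}),\qquad\|\psi'\|_\infty=O(L),\qquad\|\psi''\|_\infty=O(D^{1-\sigma_0}),\label{eq:psi}\\
\beta\le\eps+(1+o(1))\,\frac{\Eb_Tq(I)}{D|I|},\label{eq:beta}\\
\frac DL\,\Eb_T\int_I\psi\,d\xi\ \ge\ \frac3{2\pi}\,\Eb_T\int_I\psi'^2+\frac{(1-\eps)^2}{8\pi}\,|I|\,h_{\rho M}(\beta)-o(1).\label{eq:test}
\end{gather}
The error terms are uniform in the policy, $T$ and $I$.
\end{property}
\begin{proof}
View $I$ as a circle. Let $\phi_y(x)=|I|^{-1}\sum_\zeta e^{-|\zeta|y+i\zeta x}$, with $\zeta\in(2\pi/|I|)\mathbb Z$, be its Poisson kernel. It is the periodization of $y/(\pi(x^2+y^2))$. So it is positive with integral $1$, $\|\phi_y^{(k)}\|_1=O(y^{-k})$, and $|\phi_y'|\le\phi_y/y$. As $y\to0$, we have $\|\phi_y\|_\infty=O(1/y)$ and $\|\phi_y\|_2^2\sim1/(2\pi y)$. The function
\[
m(x,y)=\eps+\frac1D\int_I\phi_y(x-s)\,q(ds)
\]
is harmonic for $y>0$, and $m\ge\eps$.

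Choose a smooth function $\chi$, supported in some $[\sigma_0,1-\sigma_0]$, that increases from $0$ to $1-\eps$ with slope at most $1$ and then decreases to $0$. Put $\sigma=\log(Dy)/L$ and $\tau(y)=\chi(\sigma)$. Thus $dy/y=L\,d\sigma$, and only scales $D^{\sigma_0-1}\le y\le D^{-\sigma_0}$ occur.

Let $\mathcal G$ be the event that $m\le M+2\eps$ at all these scales. It holds w.o.p., uniformly in time. This is trivial for $M=\infty$. For finite $M$, cut $I$ into equal arcs of length about $L^2/D$. The backlog of an arc is at most its number of arrivals in the last $MD$ time units, which w.o.p.\ is at most $(M+\eps/2)D$ times its length. On each arc, $\phi_y$ is constant up to a factor $1+o(1)$, and the claim follows.

Write $h=h_{\rho M}$. Choose a smooth $F$ on $[\eps,\infty)$ with $F',F'',F'''$ bounded and $F''=h$ on $[\eps,M+2\eps]$. For $M=\infty$, take $F=-\log$. Define
\begin{gather*}
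V(q)=D\iint\tau(y)F(m)\,dx\,dy,\qquad\Theta(y)=\int_IF''(m)\,dx,\\
g=\tau F'(m),\qquad\psi=\int_0^\infty\phi_y*g(\cdot,y)\,dy .
\end{gather*}
The functions $g$ and $\Theta$ are bounded, and \eqref{eq:psi} follows from the kernel bounds.

\emph{Drift.} Service decreases $V$ at the rate $\int_I\psi\,d\mu$, averaged over the slots. An arrival at $s\in I$ changes $V$ by
\[
\psi(s)+\frac1{2D}\iint\tau(y)\left(F''(m)+O(D^{-\sigma_0})\right)\phi_y(x-s)^2\,dx\,dy .
\]
The policy is causal, so in expectation the arrivals can be replaced by their intensity $ds\,dt$. Also $|V(q_T)-V(0)|\le Cq_T[0,1]$. Dividing the balance of $V$ over $[0,T]$ by $T$ gives
\begin{equation}\label{eq:drift}
\frac DL\,\Eb_T\int_I\psi\,d\xi=\frac{\mathcal J}{4\pi}+o(1),\qquad\text{where }\mathcal J=\Eb_T\int_0^1\chi\,\Theta\,d\sigma .
\end{equation}

\emph{Gradient.} We use an inequality of Littlewood--Paley type. Let $\hat g(y)$ be the Fourier coefficient of $g(\cdot,y)$ at $\zeta\ne0$. Integration by parts gives
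\[
\int e^{-|\zeta|y}\hat g\,dy=\int ye^{-|\zeta|y}\left(|\zeta|\hat g-\hat g'\right)dy .
\]
Since $\zeta^2\int ye^{-2|\zeta|y}dy=1/4$, Cauchy--Schwarz bounds $\zeta^2$ times the squared modulus of this integral by $\frac12\int y(\zeta^2|\hat g|^2+|\hat g'|^2)\,dy$. Summing over $\zeta$,
\begin{equation}\label{eq:LP}
\int_I\psi'^2\le\frac12\iint y\,|\nabla g|^2\,dx\,dy .
\end{equation}
On $\mathcal G$ we have $\nabla g=\tau h(m)\nabla m+(0,\tau'F'(m))$. The second part satisfies $\iint y\,\tau'^2F'(m)^2=O(1/L)$. For the first part, harmonicity and \eqref{eq:ode} show that the Laplacian of $h(m)$ is $6h(m)^2|\nabla m|^2$. Hence
\[
\iint y\,\tau^2h(m)^2|\nabla m|^2=\frac16\int y\tau^2\,\Theta''\,dy=\frac16\int(y\tau^2)''\,\Theta\,dy=\frac16\int_0^1(\chi^2)'\,\Theta\,d\sigma+O(1/L).
\]
This quantity is bounded, so the cross term is $O(L^{-1/2})$. By \eqref{eq:LP}, on $\mathcal G$,
\[
12\int_I\psi'^2\le\int_0^1(\chi^2)'\,\Theta\,d\sigma+o(1).
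\]
Where $\chi$ increases, $(\chi^2)'\le2\chi$. Where it decreases, $(\chi^2)'$ has integral $-(1-\eps)^2$, and Jensen's inequality gives $\Theta\ge|I|\,h(\eps+q(I)/(D|I|))$.

Let $\beta=\Eb_T[\eps+q(I)/(D|I|)\mid\mathcal G]$, which satisfies \eqref{eq:beta}. Average over $\mathcal G$ and use Jensen's inequality again. The complement of $\mathcal G$ is negligible by \eqref{eq:psi}, so
\[
12\,\Eb_T\int_I\psi'^2\le2\mathcal J-(1-\eps)^2|I|\,h(\beta)+o(1).
\]
Together with \eqref{eq:drift}, this is \eqref{eq:test}.
\end{proof}

\begin{theorem}[Converse]\label{th:conv}
$P(D,M,K)\ge\tilde P+(1-o(1))\,\mathcal E_M(D,K)$.
\end{theorem}
\begin{proof}
Consider an admissible policy whose excess power $X$ is at most $2\mathcal E_M(D,K)$; other policies already satisfy the bound. By Property \ref{pr:excess}, we can choose $T$ such that, with $\Eb=\Eb_T$,
\[
\E q_T[0,1]\le T/D^3,\qquad\Eb q[0,1]\le D+1,\qquad\Eb\int w\,\Phi(2\eta\xi)\le X+D^{-3}.
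\]
Since $\xi\ge-1$, we always have $\Phi(2\eta\xi)\ge c\xi^2$. Fix $\eps\in(0,1/4)$ and let $\gamma=\eps/3$.

\emph{Step 1: the cost of layers.} Let $K'=\lceil\sqrt K\rceil$ if $K<D/L^2$, and $K'=\lceil D/L^3\rceil$ otherwise. Then $K'\to\infty$ and $K'=o(K)$. In a given slot, cut $[0,1]$ at the atoms of $\mu$ and at the multiples of $1/K'$. This gives at most $K+K'$ pieces, on each of which $\xi$ is affine with slope $-1$.

Let $\bar\xi$ be the mean of $\xi$ on each piece. Let $\tilde\xi=\bar\xi$ if $|\bar\xi|\le K'^{-1/2}$, and $\tilde\xi=0$ otherwise. Every piece $Z$ satisfies
\[
\int_Z\Phi(2\eta\xi)\ge(2\eta^2-o(1))\left(\int_Z\tilde\xi^2+\frac{|Z|^3}{12}\right).
\]
If $|\bar\xi|\le K'^{-1/2}$, this is Taylor's formula. Otherwise the left side is at least $c|Z|/K'$, while $|Z|^3\le|Z|/K'^2$.

On each piece that meets $[\gamma,1-\gamma]$, the weight $w$ equals a constant $w_Z$ up to a factor $1+o(1)$. H\"older's inequality gives $\sum w_Z|Z|^3\ge(\sum w_Z^{1/3}|Z|)^3/(K+K')^2$. Therefore
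\begin{equation}\label{eq:split}
X+D^{-3}\ge(2\eta^2-o(1))\left[\frac1{12K^2}\left(\int_\gamma^{1-\gamma}w^{1/3}\right)^3+\Eb\int_\gamma^{1-\gamma}w\,\tilde\xi^2\right].
\end{equation}
If $K<D/L^2$, the delay term of $\mathcal E_M$ is negligible, and letting $\eps\to0$ ends the proof. Assume now that $K\ge D/L^2$. Then $\Eb\int_\gamma^{1-\gamma}\xi^2=O(L^4/D^2)$.

\emph{Step 2: the cost of delay on an interval.} Fix $J\ge1/\gamma$ so large that $w$ varies by a factor at most $1+\eps$ over distances $2/J$ in $[\gamma,1-\gamma]$. By Markov's inequality, each multiple of $1/J$ in $[2\gamma,1-2\gamma]$ can be moved by $o(1)$ to a point $s$ where $\Eb\xi(s)^2\le L^5/D^2$. Let $I$ be an interval between two consecutive moved points, and take $\psi$ and $\beta=\beta_I$ from Property \ref{pr:test}. Integration by parts gives
\begin{equation}\label{eq:parts}
\Eb\int_I\psi\,d\xi=-\Eb\int_I\psi'\,\tilde\xi+o(L/D).
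\end{equation}
Indeed, \eqref{eq:psi} bounds the three errors as follows.
\begin{itemize}
\item The boundary terms are $O(L^{5/2}D^{-1-\sigma_0})$.
\item Replacing $\xi$ by $\bar\xi$ costs $O((\|\psi''\|_\infty+\|\psi'\|_\infty)/K'^2)=O(L^6D^{-1-\sigma_0})$. The second norm accounts for the two pieces cut by the ends of $I$.
\item Replacing $\bar\xi$ by $\tilde\xi$ costs $O(L^5D^{-3/2})$, since $|\bar\xi-\tilde\xi|\le K'^{1/2}\bar\xi^2$.
\end{itemize}
Now insert \eqref{eq:parts} and the pointwise inequality
\[
-\frac DL\,\psi'\tilde\xi\le\frac3{2\pi}\,\psi'^2+\frac\pi6\,\frac{D^2}{L^2}\,\tilde\xi^2
\]
into \eqref{eq:test}. The terms in $\psi'^2$ cancel, which leaves
\begin{equation}\label{eq:local}
\Eb\int_I\tilde\xi^2\ge\left(\frac{3(1-\eps)^2}{4\pi^2}\,|I|\,h_{\rho M}(\beta_I)-o(1)\right)\frac{L^2}{D^2}.
\end{equation}

\emph{Step 3: summation.} Let $b=\beta_I/\rho$ on the grid interval that corresponds to $I$. Let $b=1/2$ on the other grid intervals, whose total length is at most $2\eps$. Then $0<b<M$, and by \eqref{eq:beta},
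\[
\int b\le\frac{1+\eps+o(1)}{1+3\eps}+\eps\le1 .
\]
So $b$ is a profile. Since $h_{\rho M}(\beta_I)=\rho^{-2}h_M(\beta_I/\rho)$ and $w$ is bounded, multiplying \eqref{eq:local} by $\inf_Iw$ and summing gives
\[
\Eb\int_\gamma^{1-\gamma}w\,\tilde\xi^2\ge\left(\frac3{4\pi^2}\,\Gamma_M-O(\eps)-o(1)\right)\frac{L^2}{D^2}.
\]
Insert this into \eqref{eq:split} and let $\eps\to0$.
\end{proof}

\subsection{Minimal power and uniform capacity}
\begin{theorem}[Constrained Gaussian-SCBC minimal power]\label{th:main}
In the model of Section \ref{sec:model}, for fixed $M\in[1,\infty]$ and as $D,K\to\infty$,
\[
P(D,M,K)=\tilde P+(1+o(1))\,\eta^2\left(\frac{\Gamma_\infty}{6K^2}+\frac{3\,\Gamma_M}{2\pi^2}\,\frac{\log^2D}{D^2}\right).
\]
In particular,
\begin{align}
P(D,\infty,K)-\tilde P&\sim\frac{\eta^2}6\left(\int_{\nu_-}^{\nu_+}f_\nu^{2/3}e^{2\eta G_\nu/3}\,d\nu\right)^3\left(\frac1{K^2}+\frac{9\log^2D}{\pi^2D^2}\right),\label{eq:mean}\\
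P(D,1,\infty)-\tilde P&\sim\frac{3\varpi^2\eta^2}{2\pi^2}\left(\int_{\nu_-}^{\nu_+}e^{2\eta G_\nu}\,d\nu\right)\frac{\log^2D}{D^2}.\label{eq:hard}
\end{align}
\end{theorem}
\begin{proof}
Combine Theorems \ref{th:ach} and \ref{th:conv} with \eqref{eq:Gamma}.
\end{proof}

\begin{definition}[Constrained uniform capacity]
Given $U_T$ and an average power budget $P_{\max}>0$, the capacity $\mathcal C(D,M,K)$ is the supremum of the requests $\mathcal I_0$ for which $P(D,M,K)\le P_{\max}$.
\end{definition}

\begin{theorem}[Loss in uniform capacity]\label{th:cap}
Let $\eta_0$ solve $\tilde P(\eta_0)=P_{\max}$, so that $\mathcal C_0=\eta_0/(U_T\log2)$ is the uniform capacity of \cite{gpk}. With $\mathcal E_M$ evaluated at $\eta_0$,
\[
1-\frac{\mathcal C(D,M,K)}{\mathcal C_0}\sim\frac{\mathcal E_M(D,K)}{2\eta_0\int_0^{\nu_+}G_\nu\,e^{2\eta_0G_\nu}\,d\nu}.
\]
\end{theorem}
\begin{proof}
In our units, the set of admissible policies does not depend on $\eta$. By \eqref{eq:excess}, $P(D,M,K)-\tilde P$ is nondecreasing in $\eta$. The constants $\Gamma_M$ and $\Gamma_\infty$ are positive and continuous in $\eta$, so Theorem \ref{th:main} holds uniformly near $\eta_0$. It remains to invert $\tilde P(\eta)$, whose derivative is $2\int_0^{\nu_+}G_\nu e^{2\eta G_\nu}d\nu$.
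\end{proof}

The next property shows that the logarithm is due to the continuum.

\begin{property}[Finitely many noise levels]\label{pr:finite}
If the noise takes a fixed finite number of values, a mean delay $D$ can be achieved with excess power $O(D^{-2})$.
\end{property}
\begin{proof}
Let $x\in(1/2,1)$. When a class with arrival rate $p$ holds $k$ users, share among them equally the rate $r(k)=pk/((k+2)x)$. The stationary law of such a processor-sharing queue is proportional to $\prod_{i\le k}p/r(i)$, for any request distribution of mean $1$ \cite{cohen}. Here it equals $(1-x)^3\binom{k+2}2x^k$.

Thus $\E k=3x/(1-x)$ and $\E(k+2)^{-2}\le(1-x)^2/2$. The rate is bounded, with mean $p$ and variance $O((1-x)^2)$. The power is a smooth function of the class rates, so the excess is $O((1-x)^2)$. Take $1-x$ equal to a suitable multiple of $1/D$.
\end{proof}

\section{Constrained Gaussian-SCMAC: definition and properties}
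\begin{definition}[Scheduled Gaussian-SCMAC]
Users arrive as in Section \ref{sec:model}, each with $\mathcal I_0$ bits to send. The BS learns of each arrival at once and schedules at most $K$ transmitters per slot. The cost is the average sum of their powers.
\end{definition}

\begin{theorem}[Uplink]
Theorems \ref{th:main} and \ref{th:cap} hold for the scheduled Gaussian-SCMAC.
\end{theorem}
\begin{proof}
Under a sum-power constraint, a Gaussian MAC has the same capacity region as the BC with the same equivalent noises \cite{jvg}. The least power of an allocation is therefore again \eqref{eq:P}, and the two scheduling problems coincide.
\end{proof}

\section{Application example}\label{sec:ex}
Take users uniformly distributed on a disk, with a path-loss exponent $\alpha\ge2$ and an equivalent noise $\nu_R$ at the edge. Then $G_\nu(\nu)=1-(\nu/\nu_R)^{2/\alpha}$, the assumptions of Section \ref{sec:model} hold, and
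\[
w(s)=\frac\alpha2\,\nu_R\,(1-s)^{\alpha/2-1}e^{2\eta s}.
\]

\subsection{Downlink mode}
Equation \eqref{eq:Gamma} becomes
\[
\Gamma_\infty=\frac{\alpha\nu_R}2\left(\frac6{\alpha+4}\;{}_1F_1\!\left(1;\frac{\alpha+10}6;\frac{2\eta}3\right)\right)^3,\qquad\Gamma_1=\varpi^2(\tilde P+\nu_R).
\]
Let $\gamma_R=\tilde P/\nu_R$ be the edge SNR needed without constraints, and $\gamma_R(D)$ the one needed under a deadline $D$ with $K=\infty$. By \eqref{eq:hard},
\[
\frac{1+\gamma_R(D)}{1+\gamma_R}=1+(0.896\ldots+o(1))\,\eta^2\,\frac{\log^2D}{D^2},
\]
whatever the exponent $\alpha$. Three further consequences hold for every noise law covered by the model.
\begin{itemize}
\item By \eqref{eq:mean}, a mean of $D$ users in the system costs asymptotically as much as a limit of $\pi D/(3\log D)$ layers. This exchange rate depends neither on the cell nor on the load.
\item Jensen's inequality gives $\Gamma_1\ge\varpi^2\Gamma_\infty$. At equal power and with $K=\infty$, the best deadline is asymptotically at least $\varpi\approx2.43$ times the best mean delay.
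\item The worst-receiver scheme of \cite{gpk} pays as if the rate of each subset were placed at its lowest rank. For $K$ intervals of ranks, $\xi$ is a nonnegative sawtooth, and the excess is at least $2\eta\int w\xi\ge c/K$. The randomly shifted partition of Theorem \ref{th:ach} brings this down to the optimal $\eta^2\Gamma_\infty/(6K^2)$.
\end{itemize}

\subsection{Uplink mode}
The same schedule and the same constants apply. Only the individual powers differ. In a slot with noises $\nu_1<\dots<\nu_k$ and rates $R_1,\dots,R_k$, the BS decodes the nearest user first, and user $i$ transmits with power $\nu_i(e^{2R_i}-1)\exp(2\sum_{l>i}R_l)$. These powers add up to \eqref{eq:P}.

\section{Conclusion}
We have determined, in the fluid model with Poisson arrivals, how fast the minimal power and the uniform capacity of the Gaussian-SCBC and of the scheduled Gaussian-SCMAC are approached. Limiting the layers costs a term of order $K^{-2}$, and limiting the delay costs a term of order $\log^2D/D^2$. Both constants are exact, and the two terms add up.

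The results are asymptotic. The error terms in the proofs decay slowly, and we make no claim about accuracy at moderate delays. The second-order term, a fixed small number of layers, fading, and the interaction with finite block-lengths remain to be studied.

\end{document}
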